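# Anytime-Valid Stochastic Convex Optimization with a Stationary Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods minimize a convex Lipschitz function to within $O(\sqrt{\log(1/\delta)/n})$, with probability $1-\delta$, after a number of queries $n$ that is fixed in advance. A union bound makes this guarantee valid at all times, and hence under any stopping rule, at the cost of adding $\log\log n$ to $\log(1/\delta)$. We determine how much of this cost is necessary in the classical oracle model, where the law of a stochastic gradient depends only on the query point. In dimension $d$, the optimal anytime-valid rate is
$$\sqrt{\frac{\log\min\{d,\log n\}+\log(1/\delta)}{n}}$$
up to universal constants. The upper bound holds on every bounded convex domain and needs no smoothness. The lower bound holds for every first-order method, even for smooth objectives with Gaussian noise.

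## 1 Introduction

Many learning problems amount to minimizing a convex function $f$ from noisy observations of its gradient. When the domain, the gradients and the noise have unit scale, averaged stochastic gradient descent (SGD) turns $n$ observations into a point $\hat x_n$ with
$$\mathbb P\Big(f(\hat x_n)-\min f\le C\sqrt{\log(1/\delta)/n}\Big)\ge1-\delta \tag{1}$$
in any dimension (Nemirovski and Yudin, 1983; Nemirovski et al., 2009).

Guarantee (1) concerns one prescribed $n$. In practice, a run is monitored and stopped at a time that depends on the data. Covering every such rule requires a bound that holds for all $n$ simultaneously. Feng et al. (2025) asked whether the resulting loss in the rate is inherent or comes from the analysis. Restarting SGD with geometrically growing budgets, and taking a union bound over the restarts, gives the rate
$$\sqrt{(\log\log n+\log(1/\delta))/n}. \tag{2}$$

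The iterated logarithm is necessary for parameter estimation (Farrell, 1964; Duchi and Haque, 2024) and for strongly convex objectives (Chen et al., 2025). Neither result decides whether (2) is optimal. A point can be nearly optimal without being close to a minimizer, and strongly convex problems have errors far below $n^{-1/2}$.

We settle the question on bounded domains for *stationary* oracles, whose answers depend only on the query point and on fresh randomness. We make three contributions:

1. We construct a method whose error is $O(\sqrt{\log(d/\delta)/n})$ for all $n$ simultaneously, and never of larger order than (2).
2. We prove a matching lower bound for all methods, jointly in the dimension, the horizon and the confidence level.
3. We deduce that, at fixed confidence, (2) is optimal up to a horizon $N$ exactly when $d\ge(\log N)^{\Omega(1)}$.

## 2 Problem Formulation

We write $\mathbb B(p,a)$ for the closed Euclidean ball with center $p$ and radius $a$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

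### 2.1 Stationary Oracles

Let $K\subseteq\mathbb B(0,1)\subset\mathbb R^d$ be a known nonempty compact convex set, with Euclidean projection $\Pi$. An *instance* consists of a convex function $f:K\to\mathbb R$ and a Markov kernel from $K$ to $\mathbb R^d$, called the oracle. A query at $x$ returns a fresh draw $g(x)$ from this kernel. With $\bar g(x)=\mathbb E g(x)$, we assume
$$\bar g(x)\in\partial f(x),\qquad \|\bar g(x)\|\le1,\qquad \mathbb E\exp\big(\|g(x)-\bar g(x)\|^2\big)\le e. \tag{3}$$
Thus $f$ is 1-Lipschitz. We fix a minimizer $x^*$ and write $\Delta(x)=f(x)-f(x^*)$.

**Example 2.1.** In stochastic approximation, the $t$-th answer is $G(x_t,\omega_t)$ for a fixed measurable map $G$ and i.i.d. data $\omega_t$. This is a stationary oracle. It covers gradients of convex losses, gradients of nonconvex losses whose mean is convex, and unbiased quantizations of either.

**Remark 2.2.** We assume no continuity of the noise in $x$. Other scales for the domain and the gradients reduce to (3) by rescaling.

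### 2.2 Optimization with Anytime Validity

A *method* chooses its queries adaptively, possibly at random, and reports a point $\hat x_n\in K$ after the $n$-th answer.

**Definition 2.3.** Let $\delta\in(0,1/4]$. A method is *anytime-valid with price* $(\kappa_n)$ if, on every instance,
$$\boxed{\ \mathbb P\Big(\forall n\ge1:\ \Delta(\hat x_n)\le\sqrt{\kappa_n/n}\Big)\ge1-\delta.\ } \tag{4}$$

Under (4), the bound also holds at any random time. Our goal is to find the smallest achievable price.

## 3 Related Work

**Time-uniform rates for convex objectives.** For unconstrained smooth problems, Feng et al. (2025) obtain the rate $n^{-1/2}\log^{(1+\varepsilon)/2}n$ with a momentum method. Li et al. (2026) show that the raw SGD iterate, with deterministic steps, can attain a boundary $h(n)/\sqrt n$ exactly when $\sum_jh(2^j)^{-2}<\infty$. Aolaritei and Jordan (2025) give observable confidence sequences for projected SGD, which contain an iterated logarithm. These works study particular algorithms. Feng et al. and Aolaritei and Jordan also allow the noise to depend on the past. We optimize over all methods, and our upper bound uses stationarity. For strongly convex objectives, see Chen et al. (2025) and Aolaritei et al. (2026).

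**Lower bounds.** Farrell (1964) established the iterated-logarithm cost of sequential testing. Duchi and Haque (2024) extend it to general estimation problems by accumulating testing errors over geometric scales. We combine this accumulation with hidden random directions, a standard device in oracle complexity (Woodworth and Srebro, 2016). Hiding allows a single fixed oracle to present a new noise direction at each scale.

**Techniques.** Our method uses several known ideas. Batch sizes are set by a norm test (Byrd et al., 2012). Gradients are related to function values through the divergence theorem (Flaxman et al., 2005), and a nested expectation is estimated by two-level Monte Carlo (Giles, 2008). We also use approximate barycentric spanners (Awerbuch and Kleinberg, 2008) and sampling from shrinking convex sets (Bertsimas and Vempala, 2004; Kalai and Vempala, 2006). The analysis compares an estimated set with deterministic members of a nested family, as Hultberg et al. (2026) do for calibrated thresholds. It then bounds a family of laws by their envelope, as in Shtarkov (1987). To our knowledge, the new step is to dominate the trajectories of all epochs by one measure of polynomial mass.

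## 4 Main Results

The optimal price is described by
$$\ell(d,n,\delta)=\log\frac{\min\{d,\log_2(2n)\}}{\delta}.$$
All proofs are in Appendix B.

### 4.1 An Anytime-Valid Rate

**Intuition.** Divide time into epochs, where epoch $k$ aims at accuracy about $2^{-k}$. Points with much larger error can be recognized reliably. The risk therefore comes from a shell of points whose error is comparable to $2^{-k}$, and each point belongs to few shells. If the points visited in all epochs had laws dominated by one finite measure, the probabilities of entering the shells would be summable.

There are two obstacles. First, nearly optimal queries in different epochs may differ only in their fine digits and still receive unrelated noise. We avoid this by sampling gradients at a fixed resolution and correcting the bias along very short segments. Second, each adaptive move multiplies the mass of the dominating measure by a polynomial factor. We therefore move only after a test rejects the hypothesis of a zero gradient. A test threshold of order $\log(d/\delta)$ offsets the polynomial factor, and this threshold becomes the price.

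**Theorem 4.1.** *For every $d$, $K$ and $\delta\in(0,1/4]$, the method of Section 4.2 is anytime-valid with price $\kappa_n=C\,\ell(d,n,\delta)$.*

**Corollary 4.2.** *For every finite random time $\tau\ge1$, this method satisfies $\Delta(\hat x_\tau)\le C\sqrt{\log(d/\delta)/\tau}$ with probability at least $1-\delta$.*

### 4.2 The Method

We use two routines, each with fresh randomness and $t$ queries.

- $\mathrm{SGD}(p,a,t)$ runs projected SGD on $K\cap\mathbb B(p,a)$ with step $a/\sqrt t$ and returns the average iterate.
- $\mathrm{Diff}(x',x,t)$ estimates $f(x')-f(x)$. It averages $t$ independent copies of $\langle g(x+\theta(x'-x)),x'-x\rangle$, with $\theta$ uniform on $[0,1]$.

For a sufficiently large universal constant $C_0$, set
$$\Gamma=C_0\log(d/\delta),\qquad q=\lceil(d+\Gamma)^2\rceil,\qquad R=2^q,\qquad r=R^{-15},\qquad M=R^{16d}.$$
On $K_r=K+\mathbb B(0,r)$, define the nonnegative convex function
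$$\phi(p)=\min\{\Delta(x):x\in K\cap\mathbb B(p,r)\}.$$
Fix an $r/4$-net $\mathcal N\subset K_r$ with $|\mathcal N|\le(1+16/r)^d\le M$. None of these objects depends on the epoch.

In epoch $k=0,1,\dots$, write $T=4^k$ and $\epsilon=2^{-k}$. Each epoch produces a point $x^{(k)}$, and the method always reports the latest one. For $k<k_0=16dq$, take $x^{(k)}=\mathrm{SGD}(0,1,T)$. For $k\ge k_0$ we have $T\ge M^2$, and the epoch consists of a search followed by a finishing step.

**Search.** To *abort* means to end the search and return a fresh $\mathrm{SGD}(0,1,T)$.

1. Compute $x^\circ=\mathrm{SGD}(0,1,T)$. To *probe* $p$ with budget $t$ is to compute its *lift* $\hat p=\mathrm{SGD}(p,r,t)$ and its *score* $\mathrm{Diff}(\hat p,x^\circ,t)$. Probe every $p\in\mathcal N$ with budget $T/M$. Let $\hat L$ be the convex hull of the net points with score at most $M\epsilon/2$. Abort if $\hat L$ has empty interior.

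2. Draw $v_0,\dots,v_d$ independently and uniformly from $\hat L$, and write $v=(v_0,\dots,v_d)$. Probe each point with budget $T/R$, and abort if a score exceeds $R\epsilon/2$. Set
$$A=\tfrac1d[v_1-v_0,\dots,v_d-v_0],\qquad H=\big(I+R^{-4}(AA^\top)^{-1}\big)^{-1/2},\qquad z_1=v_0.$$
For a vector $w$, write $|w|=\|H^{-1}w\|$.

3. For phases $i=1,\dots,q$, do the following.

   (a) Draw $p_i$ from the density on $\hat L$ proportional to $\exp(-q^4|p-z_i|^2)$. Probe it, with the budget and abort rule of Step 2.

   (b) Let $y(u)=(1-1/R)p_i+(v_0+Au)/R$ for $u\in[0,1]^d$. With $U$ uniform on this cube, $Y=y(U)$, and $D\Pi$ the almost everywhere defined Jacobian of $\Pi$, put
   $$X=D\Pi(Y)^\top g(\Pi Y),\qquad s_i=\mathbb E\nabla\phi(Y),\qquad b_i=s_i-\mathbb EX.$$
   Compute the estimate $\hat b_i$ of Lemma B.1. A *batch of size $t$* uses fresh copies $X_1,\dots,X_t$ of $X$ and a fresh $W\sim N(0,I/d)$, and returns
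   $$Z=t^{-1/2}H\sum_{l=1}^t(X_l+\hat b_i)+W.$$

   (c) Draw batches of sizes $T/R^6,2T/R^6,4T/R^6,\dots,T/2$ until one raises an *alarm*, meaning $\|Z\|^2>\Gamma$. Let $t_i$ be its size, with $t_i=T$ if there is no alarm.

   (d) Draw a new batch $Z_i$ of size $t_i$ and set $z_{i+1}=p_i-\sqrt{t_i/(\Gamma T)}\,HZ_i$. If $t_1+\dots+t_i\ge T$, return $\mathrm{SGD}(\bar p,5/R,T)$, where $\bar p=\sum_{j\le i}t_jp_j/\sum_{j\le i}t_j$.

4. If no phase has returned a point, abort.

**Finishing step.** Let $x^{\rm s}$ be the result of the search, and compute a fresh $x^\bullet=\mathrm{SGD}(0,1,T)$. Put $x^{\rm c}=x^{\rm s}$ if $\mathrm{Diff}(x^{\rm s},x^\bullet,T)\le q\epsilon$, and $x^{\rm c}=x^\bullet$ otherwise. Output $x^{(k)}=\mathrm{SGD}(x^{\rm c},1/q,T)$.

The main part of the analysis is the following bound on the search.

**Proposition 4.3.** *For every instance there are numbers $\delta_k\ge0$ with $\sum_{k\ge k_0}\delta_k\le\delta/4$ such that, in every epoch $k\ge k_0$,*
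$$\mathbb P\big(\Delta(x^{\rm s})>C\sqrt\Gamma\,\epsilon\big)\le\delta_k+Cq/R.$$

The remainder $Cq/R$ is very small, but it is not summable over the epochs. The finishing step ensures that it is incurred in at most $(3q^3)^d$ of them.

### 4.3 Optimality of the Rate

The price in Theorem 4.1 cannot be improved, even if the method knows a finite horizon.

**Theorem 4.4.** *Let $K=\mathbb B(0,1)\subset\mathbb R^d$, $N\ge1$, $\delta\in(0,1/4]$ and $\kappa\ge1$. Suppose that a method satisfies*
$$\mathbb P\big(\forall n\le N:\ \Delta(\hat x_n)\le\sqrt{\kappa/n}\big)\ge1-\delta$$
*on every instance with 1-Lipschitz gradient and Gaussian noise. Then $\kappa\ge c\min\{N,\ell(d,N,\delta)\}$.*

The minimum with $N$ appears because $\Delta\le2$. The two theorems give the following characterization.

**Corollary 4.5.** *On the unit ball, the smallest constant price $\kappa\ge1$ achievable up to a horizon $N\ge\ell(d,N,\delta)$ is $\Theta(\ell(d,N,\delta))$. Over an infinite horizon it is $\Theta(\log(d/\delta))$. Both statements hold with or without smoothness.*

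## 5 Conclusion

We determined the optimal anytime-valid rate of stochastic convex optimization with a stationary oracle. Validity at all times adds $\log\min\{d,\log n\}$ to the confidence term. Restarted SGD is therefore optimal among dimension-free guarantees, while the cost in any fixed dimension stays bounded and is only logarithmic in $d$.

The result concerns oracle complexity. Our method takes $\delta$ as an input, uses an exponentially large net, and departs from restarted SGD only after exponentially many queries. The last feature is expected, since $\log\log n$ exceeds $\log d$ only at such horizons. An efficient method with the same price remains open, as do extensions to unbounded domains and to last iterates.

## Appendix A. Background: Concentration and Gaussian Approximation

We say that a random vector $\xi$ has *scale* $\sigma$ if $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$. Centering changes the scale by at most a constant factor. We use two standard facts; see Feng et al. (2025, Lemma 4) for the first and Juditsky and Nemirovski (2008) for the second.

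**Lemma A.1.** *A centered vector of scale $\sigma$ satisfies $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\sigma^2\|w\|^2}$ for all $w$. A sum of $t$ independent centered vectors of scale $\sigma$ has scale $C\sigma\sqrt t$, in any dimension.*

Consider $\mathrm{SGD}(p,a,t)$ on $K'=K\cap\mathbb B(p,a)$, with iterates $x_l$, answers $g_l$, noise $\xi_l=g_l-\bar g(x_l)$ and step $\eta=a/\sqrt t$. Let $u_l$ be the projection of $x_l$ onto a fixed nonempty closed convex set $S\subseteq K'$. Then
$$\|x_{l+1}-u_{l+1}\|^2\le\|x_l-u_l\|^2-2\eta\langle g_l,x_l-u_l\rangle+\eta^2\|g_l\|^2.$$
With probability at least $1-e^{-t}$ we have $\sum_l\|\xi_l\|^2\le2t$, and hence $\sum_l\|g_l\|^2\le6t$. On this event, summation gives
$$\sum_{l=1}^t\big(f(x_l)-f(u_l)\big)\le5a\sqrt t+\sum_{l=1}^t\langle\xi_l,u_l-x_l\rangle. \tag{5}$$

**Lemma A.2.** *For every $\beta\ge1$, each of the following holds with probability at least $1-2e^{-\beta}$:*
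$$f(\mathrm{SGD}(p,a,t))-\min_{K'}f\le Ca\sqrt{\beta/t},$$
$$\big|\mathrm{Diff}(x',x,t)-f(x')+f(x)\big|\le C\|x'-x\|\sqrt{\beta/t}.$$

*Proof.* If $\beta\ge t$, the first bound follows from Lipschitz continuity. Otherwise, take $S$ in (5) to be a single minimizer over $K'$, and apply Lemma A.1 conditionally to each noise term. For the second bound, integration along the segment shows that each summand of Diff is unbiased. It has scale $C\|x'-x\|$, so Lemma A.1 applies. ∎

**Lemma A.3.** *Let $\xi_1,\dots,\xi_t$ be i.i.d. and centered, with scale $C$ and covariance $\Sigma$. Let $W\sim N(0,I/d)$ be independent of them. For every $w\in\mathbb R^d$, the total variation distance between the law of $w+t^{-1/2}\sum_l\xi_l+W$ and $N(0,\Sigma+I/d)$ is at most $\sqrt d\,\|w\|+Cd^{3/2}/\sqrt t$.*

*Proof.* Removing the shift $w$ costs at most $\sqrt d\,\|w\|$. For a Borel set $E$, the function $x\mapsto\mathbb P(x+W\in E)$ has third derivative at most $Cd^{3/2}$ in absolute value along every unit vector. Following Lindeberg, replace the summands one at a time by Gaussians with the same covariance. By Taylor's formula, each replacement costs at most $Cd^{3/2}t^{-3/2}$. ∎

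## Appendix B. Derivations

Until the last paragraph of Section B.4, the constants $C$ and $c$ do not depend on $C_0$. We have $d,\Gamma\le\sqrt q$ and $q\le8d^2\Gamma^2$. By taking $C_0$ large, we may therefore assume that $q$ exceeds any given constant and that
$$Cq^{13}e^{-c\Gamma}\le\delta/4,\qquad q^{Cd}/\delta\le R^{1/4}. \tag{6}$$

For $a\ge0$, define the deterministic set
$$L(a)=\mathrm{conv}\{p\in\mathcal N:\phi(p)\le a\}.$$
These sets form a finite chain, and $\phi\le a$ on $L(a)$ by convexity. Moreover,
$$\mathbb B(x^*,r/2)\subseteq L(0)\subseteq L(a)\subseteq\mathbb B(0,2). \tag{7}$$
To see the first inclusion, let $w$ be a unit vector. A net point $p$ within $r/4$ of $x^*+3rw/4$ has $\phi(p)=0$ and $\langle w,p-x^*\rangle\ge r/2$. Comparing support functions proves the claim.

In epoch $k$, write $L_k^-=L(\epsilon/M)$ and $L_k^+=L(M\epsilon)$.

### B.1 The Bias Correction

**Lemma B.1.** *Suppose that the lifts of $p_i,v_0,\dots,v_d$ all satisfy $\Delta\le R\epsilon$.*

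*(i) We have $\|Hs_i\|\le R^5\epsilon$. If $p_i,v_0,\dots,v_d\in L_k^-$, then $\|Hs_i\|\le\epsilon/R^2$.*

*(ii) With $3T/R$ queries one can compute $\hat b_i$ such that $\|H(\hat b_i-b_i)\|\le\epsilon/R^2$ with probability at least $1-C/R$.*

*Proof.* Let $V$ be uniform on the boundary of $[0,1]^d$, and let $\nu$ be the outer unit normal at $V$. For every function $h$ that is Lipschitz on $y([0,1]^d)$, the divergence theorem gives
$$A^\top\mathbb E\nabla h(Y)=2dR\;\mathbb E[h(y(V))\nu]. \tag{8}$$
This applies to $\phi$, because $y([0,1]^d)$ lies in the interior of $K_r$ almost surely. The definition of $H$ also gives
$$\|Hw\|\le\min\{\|w\|,\,R^2\|A^\top w\|\}. \tag{9}$$

The point $y(u)$ is a convex combination of $p_i,v_0,\dots,v_d$. Let $\hat y(u)$ be the same combination of their lifts. Then $\hat y(u)\in K\cap\mathbb B(y(u),r)$, and
$$0\le\phi(y(u))\le\Delta(\hat y(u))\le R\epsilon.$$
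By (8) and (9), $\|Hs_i\|\le2dR^3\max_u\phi(y(u))$. If all the points lie in $L_k^-$, this maximum is at most $\epsilon/M$. This proves (i).

For (ii), put $F=f\circ\Pi$. At almost every $x$, both $F$ and $\Pi$ are differentiable. The function $x'\mapsto F(x')-\langle\bar g(\Pi x),\Pi x'\rangle$ is minimized at $x$, so $\nabla F(x)=D\Pi(x)^\top\bar g(\Pi x)$. Since $Y$ has a density, $\mathbb EX=\mathbb E\nabla F(Y)$. Abbreviate $y=y(V)$ and $\hat y=\hat y(V)$. Applying (8) to $\phi-F$ and using $\mathbb E\nu=0$, we obtain
$$\frac{A^\top b_i}{2dR}=\mathbb E\big[(f(\hat y)-f(\Pi y))\nu\big]-\mathbb E\big[(\Delta(\hat y)-\phi(y))\nu\big]. \tag{10}$$

Estimate the first expectation by averaging $\mathrm{Diff}(\hat y,\Pi y,1)\nu$ over $T/R$ draws of $V$. Since $\|\hat y-\Pi y\|\le r$, Lemma A.1 bounds the error by $Cr\sqrt{qR}\,\epsilon$, except with probability $C/R$.

For the second expectation, take $R^{15}$ draws of $V$. The integrand has norm at most $R\epsilon$, so the sampling error is at most $C\sqrt q\,R^{-13/2}\epsilon$, except with probability $C/R$. For each draw, estimate $\Delta(\hat y)-\phi(y)$ by $\mathrm{Diff}(\hat y,\mathrm{SGD}(y,r,t),t)$ with $t=T/R^{16}$. By Lemma A.2 and a union bound, all these estimates have error at most $Cr\sqrt{q/t}=C\sqrt q\,R^{-7}\epsilon$, except with probability $C/R$.

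Each expectation is thus estimated within $R^{-6}\epsilon$. Define $\hat b_i$ by substituting the two estimates in (10). By (9), $\|H(\hat b_i-b_i)\|\le4dR^{-3}\epsilon\le\epsilon/R^2$. ∎

### B.2 Faults

We call each of the following events a *fault*.

- **F1.** In Step 1, $\Delta(x^\circ)>q\epsilon$, or the inclusions $L_k^-\subseteq\hat L\subseteq L_k^+$ fail.
- **F2.** A probe in Step 2 or 3(a) has $\Delta(\hat p)>\phi(p)+\epsilon$, or its score differs from $\Delta(\hat p)$ by more than $R\epsilon/4$.
- **F3.** In Step 2, $|x-x'|>5$ for some $x,x'\in\hat L$.
- **F4.** In Step 3(a), $|p_i-p_i^\circ|>1/q$, where $p_i^\circ$ is the projection of $z_i$ onto $\hat L$ in the norm $|\cdot|$.
- **F5.** In Step 3(b), $\|H(\hat b_i-b_i)\|>\epsilon/R^2$.
- **F6.** The SGD call in Step 3(d) has error greater than $\epsilon$ over its domain.

In the absence of F2, a point of $L_k^-$ never causes an abort, and every lift that passes the abort rule has $\Delta\le R\epsilon$.

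**Lemma B.2.** *The probability that the search contains a fault is at most $Cq/R$.*

*Proof.* There are at most $Cq$ opportunities for a fault. We show that each has conditional probability at most $C/R$, given any history without a fault.

For F1, Lemma A.2 gives $\Delta(x^\circ)\le q\epsilon$ with the required probability. Apply the same lemma with $\beta=\log(MR)$ to each net point. Except with probability $C/R$, every score is within $C\epsilon\sqrt{M\log(MR)}+q\epsilon\le M\epsilon/4$ of $\phi(p)$. This gives both inclusions. Faults F2 and F6 are covered by Lemma A.2 with $\beta=q$, and F5 by Lemma B.1.

For F3, fix $j\in\{1,\dots,d\}$. Let $l_j$ be an affine function, chosen from the vertices other than $v_j$, that vanishes at those vertices and has oscillation one on $\hat L$. Conditionally on those vertices, $l_j(v_j)$ has density at most $d$. Indeed, $\hat L$ contains the two cones over any level section of $l_j$ whose apexes minimize and maximize $l_j$. Thus, except with probability $2d^{7/2}R^{-2}$, every $l_j(v_j)$ has absolute value at least $d^{3/2}R^{-2}$.

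The $j$-th coordinate of $A^{-1}(x-x')$ is $d\,(l_j(x)-l_j(x'))/l_j(v_j)$. Hence $\|A^{-1}(x-x')\|\le R^2$ for $x,x'\in\hat L$, and
$$|x-x'|^2=\|x-x'\|^2+R^{-4}\|A^{-1}(x-x')\|^2\le17.$$

For F4, let $\Psi(p)=q^4(|p-z_i|^2-|p_i^\circ-z_i|^2)$. This convex function vanishes at $p_i^\circ$ and is at least $q^4|p-p_i^\circ|^2$ on $\hat L$. Contracting $\hat L$ toward $p_i^\circ$ by a factor of two shows that $\int_{\hat L}e^{-\Psi}\ge2^{-d}\int_{\hat L}e^{-\Psi/2}$. Hence $\mathbb Ee^{\Psi(p_i)/2}\le2^d$, and F4 has probability at most $2^de^{-q^2/2}\le1/R$. ∎

### B.3 Exits and the Proof of Proposition 4.3

An *exit* occurs at the first draw of $v$ or $p_i$ that produces a point outside $L_k^-$, provided that there was no earlier fault. Let $e_k$ be the probability of an exit in epoch $k$. We call a history *clean* if it contains neither a fault nor an exit.

A batch of size $t$ in phase $i$ has the form
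$$Z=\sqrt t\,Hs_i+\sqrt t\,H(\hat b_i-b_i)+\zeta, \tag{11}$$
where $\zeta$ is conditionally centered with scale $C$, by Lemma A.1. On a clean history, the first two terms have total norm at most $2/R^2$, by Lemma B.1. Each test then raises an alarm with conditional probability at most $\alpha=Ce^{-c\Gamma}$.

The next lemma controls sampling from a chain of sets.

**Lemma B.3.** *Let $\mu$ be a measure and let $E_1\subseteq\dots\subseteq E_J$ have finite positive measure. There is a measure $\bar\mu$ of mass at most $1+\log(\mu(E_J)/\mu(E_1))$ with the following property. Suppose that $E_a\subseteq E\subseteq E_b$ and that $P$ is drawn from $\mu$ conditioned on $E$. Then the law of $P$ restricted to $E_a$ is at most $\bar\mu$, and $\mathbb P(P\notin E_a)\le\log(\mu(E_b)/\mu(E_a))$.*

*Proof.* Set $E_0=\emptyset$. Give $\bar\mu$ density $1/\mu(E_j)$ with respect to $\mu$ on $E_j\setminus E_{j-1}$. For $j\le a$, this density is at least $1/\mu(E)$. The two logarithmic bounds follow from $1-x\le\log(1/x)$. ∎

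**Lemma B.4.** *There are numbers $w_k\ge0$ with $\sum_{k\ge k_0}w_k\le q^{11}$ and $e_k\le w_k+Cq/R$.*

*Proof.* **Gaussian updates.** The covariance of $X$ is a function $\Sigma(v,p_i)$ that is the same in every epoch. This is where stationarity is used.

Modify the search as follows. Whenever Step 3(d) is reached on a clean history, draw $Z_i$ from $N(0,H\Sigma(v,p_i)H+I/d)$, and halt if $\|Z_i\|>q/2$. Since $t_i\ge T/R^6\ge R^{26}$, Lemma A.3 and (11) show that each replacement costs at most $C/R$ in total variation. Halting has conditional probability at most $1/R$. The exit probability therefore changes by at most $Cq/R$, and it suffices to study the modified search.

**Envelopes for single draws.** Call $(v,z)$ *admissible* if $v$ is affinely independent and $|x-z|\le q$ for all $x\in L(0)$, in the norm determined by $v$. This condition does not involve the epoch. Every state $(v,z_i)$ reached on a clean history is admissible, because $\hat L\supseteq L(0)$ has diameter at most 5 in this norm and each update has length at most $q/2$.

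For admissible $(v,z)$, let $\mu_{v,z}(dp)=\exp(-q^4|p-z|^2)\,dp$. By (7),
$$1+\log\frac{\mu_{v,z}(L(\infty))}{\mu_{v,z}(L(0))}\le1+q^6+d\log(4/r)\le2q^6. \tag{12}$$
Lemma B.3, applied to the chain $L(\cdot)$, gives an envelope $\bar\mu_{v,z}$ of mass at most $2q^6$.

Applied to Lebesgue measure and the chain $L(\cdot)^{d+1}$, the same lemma gives an envelope for $v$. Its mass is at most $1+(d+1)d\log(4/r)\le q^3$. Let $\pi_1$ be its image under $v\mapsto(v,v_0)$, restricted to admissible states.

**An envelope for all phases.** Define a finite kernel $\mathsf P$ on admissible states. From $(v,z)$, weight $p$ by $\bar\mu_{v,z}$, give weight $\alpha$ to each $\theta\in\{2^{-1},\dots,2^{-6q}\}$, and draw $Z\sim N(0,H\Sigma(v,p)H+I/d)$. Move to $(v,\,p-\sqrt{\theta/\Gamma}\,HZ)$ if this state is admissible, and discard the mass otherwise. This kernel does not depend on $k$. By (6), its mass is at most $12q^7\alpha\le1/2$.

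Let $\pi_{k,i}$ be the subprobability law of $(v,z_i)$ on the event that epoch $k$ reaches phase $i$ with a clean history. Lemma B.3 gives $\pi_{k,1}\le\pi_1$. To reach the next phase cleanly, the search must draw $p_i\in L_k^-$ and raise an alarm at some size $\theta T$. Conditionally on the full history, the first requirement is dominated by $\bar\mu_{v,z_i}$, and each alarm has probability at most $\alpha$. Hence $\pi_{k,i+1}\le\pi_{k,i}\mathsf P$. It follows that, for every $k$,
$$\sum_i\pi_{k,i}\le\pi:=\sum_{i\ge0}\pi_1\mathsf P^i,$$
and $\pi$ has mass at most $2q^3$.

**Summation over epochs.** By the last assertion of Lemma B.3, the exit probability of the modified search is at most
$$w_k:=(d+1)\log\frac{\mathrm{vol}(L_k^+)}{\mathrm{vol}(L_k^-)}+\int\log\frac{\mu_{v,z}(L_k^+)}{\mu_{v,z}(L_k^-)}\,\pi(dv,dz).$$
Since $L_k^-=L_{k+32dq}^+$, both logarithms telescope along each residue class of $k$ modulo $32dq$. By (12),
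$$\sum_kw_k\le32dq\,(q^3+2q^3\cdot2q^6)\le q^{11}.\qquad∎$$

*Proof of Proposition 4.3.* Define the convex function
$$\tilde\phi(p)=\mathbb E_U\,\phi\big((1-1/R)p+(v_0+AU)/R\big).$$
By Jensen's inequality and the definition of $\phi$, some $x\in K$ within $4/R+r\le5/R$ of $\bar p$ has $\Delta(x)\le\tilde\phi(\bar p)$. A search without a fault or an abort therefore satisfies
$$\Delta(x^{\rm s})\le\tilde\phi(\bar p)+\epsilon\le\frac1T\sum_it_i\tilde\phi(p_i)+\epsilon. \tag{13}$$
Note also that $\sum_it_i<2T$ in every search.

*No exit.* If the history stays clean, an abort requires an alarm in each of $q$ phases. This has probability at most $(6q\alpha)^q\le1/R$. Otherwise $\tilde\phi(p_i)\le\epsilon/M$ for every $i$, and (13) gives $\Delta(x^{\rm s})\le2\epsilon$.

*After an exit.* Condition on the history up to the exit. Let $i_0$ be its phase, with $i_0=1$ if the exit occurs in Step 2. If the search aborts, the fresh SGD run has error at most $C\sqrt\Gamma\epsilon$, except with conditional probability $2e^{-\Gamma}$.

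For the remaining case, consider the batches drawn after the exit and before the first fault. There are at most $7q^2$ of them. Write $\zeta_i$ for the noise in $Z_i$. Except with conditional probability $Cq^2e^{-c\Gamma}$, all these batches have $\|\zeta\|^2\le\Gamma$, and
$$\sum_{i\ge i_0}\sqrt{t_i}\,\langle\zeta_i,H^{-1}(p_i-x^*)\rangle\ge-\sqrt{\Gamma T}. \tag{14}$$
Inequality (14) follows from the exponential supermartingale given by Lemma A.1. Indeed, $t_i$ and $p_i$ are fixed before $\zeta_i$ is drawn, $|p_i-x^*|\le5$, and $\sum_it_i<2T$. Assume from now on that these bounds hold and that there is no fault or abort.

Put $G_i=\sqrt{t_i}Z_i$ for $i\ge i_0$. If $t_i>T/R^6$, the test of size $t_i/2$ raised no alarm, so (11) gives $t_i\|Hs_i\|^2\le C\Gamma$. If $t_i=T/R^6$, Lemma B.1 gives $t_i\|Hs_i\|\le\sqrt T/R$. In both cases $\|G_i\|^2\le C\Gamma t_i+CT/R^2$, and therefore
$$\sum_{i\ge i_0}\|G_i\|^2\le C\Gamma T.$$

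With $\eta=(\Gamma T)^{-1/2}$, the update rule gives
$$|z_{i+1}-x^*|^2=|p_i-x^*|^2-2\eta\langle G_i,H^{-1}(p_i-x^*)\rangle+\eta^2\|G_i\|^2.$$
Since $x^*\in\hat L$ and neither F3 nor F4 occurs, $|p_{i+1}-x^*|^2\le|z_{i+1}-x^*|^2+10/q$ whenever there is a next phase. Summing over at most $q$ phases, we obtain
$$\sum_{i\ge i_0}\langle G_i,H^{-1}(p_i-x^*)\rangle\le\frac{35}{2\eta}+\frac\eta2\sum_{i\ge i_0}\|G_i\|^2\le C\sqrt{\Gamma T}.$$
Substituting (11), and using (14) and the absence of F5, yields
$$\sum_{i\ge i_0}t_i\langle s_i,p_i-x^*\rangle\le C\sqrt{\Gamma T}.$$

By convexity, $\tilde\phi(p_i)\le\tilde\phi(x^*)+(1-1/R)\langle s_i,p_i-x^*\rangle$. Also, $\tilde\phi(x^*)\le\max_j\phi(v_j)/R\le\epsilon$. The phases before $i_0$ have $\tilde\phi(p_i)\le\epsilon/M$. Hence (13) gives $\Delta(x^{\rm s})\le C\sqrt\Gamma\epsilon$.

Together with Lemma B.2, the two cases bound the failure probability by $Cq/R+Cq^2e^{-c\Gamma}e_k$. Take $\delta_k=Cq^2e^{-c\Gamma}w_k$ and apply Lemma B.4 and (6). ∎

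### B.4 Proof of Theorem 4.1

Let $S_k=\{x\in K:\Delta(x)\le2^{-k}\}$ and $h_k=\max_{x\in S_{k-1}}\mathrm{dist}(x,S_k)$. The second part of the next lemma is an error bound of the type in Robinson (1975).

**Lemma B.5.** *For $0<h\le1$, at most $(3/h)^d$ indices $k$ have $h_k>h$. Moreover, $\mathrm{dist}(x,S_k)\le2^kh_k\Delta(x)$ for all $x\in K$.*

*Proof.* For each index with $h_k>h$, choose a point of $S_{k-1}$ farther than $h$ from $S_k$. The points chosen for later indices lie in $S_k$. The chosen points are therefore $h$-separated in the unit ball, which gives the count.

For $x\notin S_k$, let $u$ be its projection onto $S_k$ and put $\theta=2^{-k}/\Delta(x)$. By convexity, $u+\theta(x-u)\in S_{k-1}$. This point also projects to $u$, so $\theta\|x-u\|\le h_k$. ∎

**Lemma B.6.** *If $k\ge k_0$ and $h_k\le q^{-3}$, then $\mathbb P(\Delta(x^{(k)})>6\epsilon)\le Ce^{-c/h_k}+e^{-T}$, where the first term is zero if $h_k=0$.*

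*Proof.* If $h_k=0$, Lemma B.5 gives $K=S_k$, and there is nothing to prove. Assume $h_k>0$.

Whatever the search returns, $\Delta(x^{\rm c})$ is at most $\Delta(x^\bullet)+q\epsilon$ plus the absolute error of Diff. By Lemma A.2, $\mathbb P(\Delta(x^{\rm c})>\theta\epsilon)\le Ce^{-c\theta^2}$ for $\theta\ge2q$. Take $\theta=1/(2qh_k)$ and apply Lemma B.5. Except with probability $Ce^{-c/h_k}$, there is a point $x_0\in S_k$ within $a/2$ of $x^{\rm c}$, where $a=1/q$. Condition on such an $x^{\rm c}$, and let $K'=K\cap\mathbb B(x^{\rm c},a)$.

Let $x\in K'$ have projection $x'$ onto $S_k$, and put $\rho=\|x-x'\|$. The point $(ax'+2\rho x_0)/(a+2\rho)$ lies in $S_k\cap K'$ and is within $4\rho$ of $x$. Therefore, when (5) is applied to the last SGD call with $S=S_k\cap K'$,
$$\|x_l-u_l\|^2\le\|x_l-u_l\|\le4h_k\Delta(x_l)/\epsilon.$$
Put $\lambda=\epsilon/(8h_k)$. By Lemma A.1 and Markov's inequality, except with probability $e^{-\lambda\sqrt T}=e^{-1/(8h_k)}$,
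$$\sum_l\langle\xi_l,u_l-x_l\rangle\le\lambda\sum_l\|x_l-u_l\|^2+\sqrt T\le\tfrac12\sum_l\Delta(x_l)+\sqrt T.$$
Since $\Delta(u_l)\le\epsilon$ and $5a\le1$, inequality (5) gives $\sum_l\Delta(x_l)\le6\sqrt T$. The claim follows by convexity. ∎

*Proof of Theorem 4.1.* First let $k\ge k_0$. Suppose that $\Delta(x^{\rm s})\le C\sqrt\Gamma\epsilon$, which is at most $q\epsilon/2$. By Lemma A.2, except with probability $Ce^{-cq^2}$, we have $x^{\rm c}=x^{\rm s}$ and the last SGD call loses at most $\epsilon$. Proposition 4.3 thus gives
$$\mathbb P\big(\Delta(x^{(k)})>C\sqrt\Gamma\epsilon\big)\le\delta_k+Cq/R.$$
We use this bound for the epochs with $h_k>q^{-3}$. By Lemma B.5 and (6), their total failure probability is at most $\delta/4+(3q^3)^dCq/R\le\delta/2$.

For the other epochs $k\ge k_0$, we use Lemma B.6 and group the positive values of $h_k$ dyadically. By Lemma B.5 and (6), their total failure probability is at most
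$$C\sum_{j\ge0}(6\cdot2^jq^3)^d\exp(-c\,2^jq^3)+\sum_{k\ge k_0}e^{-4^k}\le\delta/4.$$

For $k<k_0$, apply Lemma A.2 with $\beta_k=\log(16(k+1)^2/\delta)$. The failure probabilities sum to at most $\delta/4$.

Now regard $C_0$ as a fixed constant. For $k<k_0$ we have $\beta_k\le C\Gamma$, and for $k\ge k_0$ we have $d\le k$. Hence, with probability at least $1-\delta$, every epoch satisfies
$$\Delta(x^{(k)})\le C\,2^{-k}\sqrt{\log(\min\{d,k+1\}/\delta)}.$$
Each epoch uses between $T$ and $CT$ queries. Step 1 uses at most $3T$, the remaining probes and corrections at most $T$, and the batches at most $3\sum_it_i\le6T$. The final calls use $4T$. After $n$ queries, the last completed epoch therefore satisfies $4^k\le n\le C4^k$, which proves the theorem. ∎

### B.5 Proof of Theorem 4.4

Put $a=\lfloor256\kappa\rfloor+1$. We first prove a bound that depends on the number $m$ of scales in the construction.

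**Lemma B.7.** *Let $m,d_0\ge1$ and $Q\ge16$ be integers with $md_0\le d$ and $aQ^{2m}\le N$. If $m\ge2$, assume also that*
$$Q\ge16\sqrt{amd_0},\qquad d_0\ge128\,m\log(8maQ^{2m}). \tag{15}$$
*Under the hypothesis of Theorem 4.4, $\delta\ge\frac m4e^{-16a}$.*

*Proof.* **Objectives.** Split the first $md_0$ coordinates into $m$ blocks of size $d_0$. Draw $u_1,\dots,u_m$ independently, with $u_j$ uniform on the unit sphere of block $j$. Set
$$\gamma=\frac1{8\sqrt m},\qquad\epsilon_j=Q^{-j},\qquad n_j=aQ^{2j}.$$
Let $\psi(s)$ equal $0$ for $s\le\gamma$, equal $(s-\gamma)^2/(2\gamma)$ on $[\gamma,2\gamma]$, and equal $s-3\gamma/2$ for $s\ge2\gamma$. Then $\chi(s)=\psi(s)-s/2+5\gamma/8$ is convex, with minimum $0$ at $3\gamma/2$. Define
$$f_0(x)=\sum_{j=1}^m\epsilon_j\chi(\langle u_j,x\rangle),\qquad f_k(x)=f_0(x)-\epsilon_k\psi(\langle u_k,x\rangle)\quad(1\le k\le m).$$
All these functions are convex and 1-Lipschitz. Their gradients have Lipschitz constant at most $\epsilon_1/\gamma\le1$. On $K$, we have $\min f_0=0\ge\min f_k$ and $f_0\le f_k+\epsilon_k$.

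The point $\frac34u_k+\frac{3\gamma}2\sum_{j\ne k}u_j$ lies in $K$. Comparing with it shows that $f_k(x)-\min f_k\ge\epsilon_k/8$ whenever $\langle u_k,x\rangle\le1/2$. Since $\chi\ge1/8$ on $[1/2,1]$,
$$f_k(x)-\min f_k<\epsilon_k/8\quad\Longrightarrow\quad f_0(x)\ge\epsilon_k/8. \tag{16}$$

**Oracle.** Let $J(x)$ be the largest $j$ with $\langle u_j,x\rangle>\gamma$. Set $J(x)=0$ if there is none, and put $u_0=0$. For objective $f_k$, with $0\le k\le m$, the oracle returns
$$\nabla f_k(x)+\tfrac14\big(\omega\,u_{J(x)}+W\big).$$
Here $\omega\sim N(0,1)$, and $W$ is an independent $N(0,I/(md_0))$ vector on the first $md_0$ coordinates. For fixed $u_1,\dots,u_m$, this oracle is stationary. Its noise $\xi$ is Gaussian with covariance trace at most $1/8$, so $\mathbb Ee^{\|\xi\|^2}\le(3/4)^{-1/2}$ and (3) holds.

Let $\mathbb P_k$ be the joint law of the directions and the run under $f_k$. For $k\ge1$, let $\tau_k$ be the index of the first query with $J>k$. Let $\mathcal G_k$ be generated by the directions, the randomness of the method, and the first $\min\{n_k,\tau_k-1\}$ answers. The event $\{\tau_k>n_k\}$ belongs to $\mathcal G_k$.

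**Later directions stay hidden.** We claim that $\mathbb P_k(\tau_k\le n_k)\le1/4$. This is immediate for $k=m$. For $k<m$, let $\mathbb Q_k$ be the law obtained when the oracle for $f_k$ is computed with $u_j$ replaced by zero for all $j>k$.

Under $\mathbb Q_k$, the queries are independent of these directions. For $\|x\|\le1$, the spherical cap bound gives $\mathbb P(\langle u_j,x\rangle>\gamma)\le e^{-d_0\gamma^2/2}$ (Ball, 1997, Lemma 2.2). By (15),
$$\mathbb Q_k(\tau_k\le n_k)\le mn_me^{-d_0/(128m)}\le1/8.$$
At a query with $J\le k$, the two oracles have the same noise law, and their means differ by at most $\epsilon_{k+1}$. The isotropic part of the noise bounds their Kullback–Leibler divergence by $8md_0\epsilon_{k+1}^2$. By the chain rule, the divergence of $\mathbb P_k$ from $\mathbb Q_k$ on $\mathcal G_k$ is at most $8amd_0/Q^2\le1/32$. Pinsker's inequality bounds their total variation distance by $1/8$, which proves the claim.

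**Change of measure.** At a query with $J<k$, the oracles for $f_k$ and $f_0$ coincide. At a query with $J=k$, they differ by a shift of at most $4\epsilon_k$ in $\omega$. The divergence of $\mathbb P_k$ from $\mathbb P_0$ on $\mathcal G_k$ is therefore at most $8\epsilon_k^2n_k=8a$.

Let $B_j=\{f_0(\hat x_{n_j})\ge\epsilon_j/8\}$, and define the disjoint events
$$E_k=\big(\{\tau_k>n_k\}\cap B_k\big)\setminus\bigcup_{j<k}B_j\ \in\mathcal G_k.$$
Suppose that the method meets its guarantee on $f_k$. Its error at each time $n_j$ is then below $\epsilon_j/16$. By (16), $B_k$ occurs. For $j<k$, we have $f_0(\hat x_{n_j})<\epsilon_j/16+\epsilon_k\le\epsilon_j/8$, so $B_j$ does not occur. Hence $\mathbb P_k(E_k)\ge1-\delta-1/4\ge1/2$.

Data processing now gives $8a\ge\frac12\log(1/\mathbb P_0(E_k))-\log2$, that is, $\mathbb P_0(E_k)\ge\frac14e^{-16a}$. Under $f_0$, each $E_k$ implies a failure of the method. Summing over $k$ proves the lemma. ∎

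*Proof of Theorem 4.4.* If $N<256a$, then $\kappa\ge cN$. Otherwise, Lemma B.7 with $m=d_0=1$ and $Q=16$ gives
$$\log(1/\delta)\le16a+\log4.$$
Next take $m=\lceil e^{16a}\rceil+1$ and $d_0=Q=m^3$. Since $a\ge257$, both inequalities in (15) hold. The conclusion of Lemma B.7 would give $\delta>1/4$, so one of its other assumptions must fail. Thus $d<m^4$ or $N<am^{6m}$. In either case, $\min\{d,\log_2(2N)\}\le m^4$. Consequently,
$$\ell(d,N,\delta)\le4\log m+16a+\log4\le82a\le C\kappa.\qquad∎$$
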